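# Minimum Time Control of a Rate-Constrained Crane with Nonlinear Sway: Cancellation and Robustness Are Asymptotically Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the small-angle model of a velocity limited crane, bringing the payload to rest costs a delay that does not tend to zero as the move gets longer. This paper shows that the exact pendulum behaves differently. The pendulum is undamped and has length $\ell$, and the trolley velocity lies in $[0,V_m]$, with $V_m\le\frac12\sqrt{g\ell}$ fixed. As the displacement $x_f$ tends to infinity, the minimum time exceeds $x_f/V_m$ by only $O(1/x_f)$. This remains true when any fixed number of sensitivities to the cable length must vanish. The coefficient of $1/x_f$ is identified as the value of a variational problem. It is found in closed form for the non-robust design. For the first-order robust design it is bounded on both sides, and the bounds agree at the displacements where a rectangular pulse leaves no sway. For all sufficiently long moves, the non-robust optimum is a rectangular pulse or has exactly four switches, and it is never robust. The small-angle optimum, in contrast, has a number of switches proportional to $x_f$ and is robust at infinitely many displacements.

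## 1. Introduction

Open-loop crane commands are usually designed for a linear oscillator. Singer and Seering [2] cancelled residual vibration by shaping the input, and obtained robustness by also cancelling its derivative with respect to frequency. Chernousko, Akulenko and Sokolov [3] studied the fastest transfer of a linear pendulum whose support has bounded velocity.

Stein and Singh [1] described how the optimal bang-off-bang velocity profile changes with the displacement. The trolley stops once in every swing period, and all stops have the same length. They also designed robust profiles, and found displacements at which the robust and non-robust optima coincide.

Keppler [4] recently solved the linear one-mode problem with bounded force. The penalty for flexibility vanishes there for long moves, but the speed is unbounded. Dalin, Ovseevich and Margaliot [5] gave conditions under which the number of switches of a linear system grows at least linearly with the horizon. For the nonlinear crane, the flatness method of Fliess et al. [6] supplies exact trajectories, but not the minimum time.

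This paper asks whether the delay, the switching pattern and the coincidences of [1] persist on long moves of the exact pendulum. One might expect so, since the swing does not grow with the displacement. However, the period depends on the amplitude, and a long cruise turns a tiny change of amplitude into a large change of phase. To my knowledge, the effect of this on the minimum time has not been determined.

The results concern an undamped pendulum with a fixed speed limit $V_m\le\frac12\sqrt{g\ell}$, as $x_f\to\infty$. They are:

1. an asymptotic formula of order $1/x_f$ for the least delay, at every fixed order of robustness;
2. explicit values and bounds for its coefficient at orders zero and one;
3. a proof that the robust and non-robust optima eventually never coincide;
4. the exact number of switches of the non-robust optimum.

The two mechanisms have counterparts elsewhere. Changing a period temporarily to correct a phase is the phasing maneuver of orbital mechanics [7]. The robust control is an echo, with the timing used by Hahn [8] and Carr and Purcell [9] for spins. Stupakov [10] described echoes in kicked anharmonic oscillators. The lower bound for the robust control uses Lyapunov's inequality [11].

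Section 2 sets up the problem and states the asymptotic formula. Section 3 treats first-order robustness, and Section 4 proves the formula for all orders. Section 5 determines the switching profile, and Section 6 discusses the range of validity.

## 2. Undamped Nonlinear System

### 2.1. Problem statement

A point mass hangs from the trolley on a massless link of fixed length. Choose units in which $g$ and the nominal length $\ell$ equal one, and put
$$V=V_m/\sqrt{g\ell},\qquad L=x_f/\ell .$$
Throughout, $V$ is fixed and $0<V\le\frac12$. This allows cruise swings of up to about $29^\circ$.

If the actual length is $1/\kappa$ and the trolley velocity is $v\in[0,V]$, then
$$\ddot\theta+\kappa\sin\theta=-\kappa\dot v\cos\theta .$$
Let $u=V-v$ and $q=\dot\theta-\kappa u\cos\theta$. The equation becomes
$$\dot\theta=q+\kappa u\cos\theta,\qquad \dot q=-\kappa\sin\theta+\kappa u\sin\theta\,(q+\kappa u\cos\theta).\tag{1}$$
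This form admits any measurable $u$ with values in $[0,V]$, including jumps. The trolley *cruises* when $u=0$ and *stops* when $u=V$. A payload at rest below a stopped trolley has the state $z_\kappa=(0,-\kappa V)$.

A control on $[0,T]$ is an *$n$-robust maneuver of length $L$* if $\int_0^Tv\,dt=L$ and the solution of (1) starting at $z_\kappa$ ends at $z_\kappa+O((\kappa-1)^{n+1})$. The cases $n=0$ and $n=1$ correspond to the non-robust and robust designs of [1]. The *delay* of a maneuver is
$$T-\frac LV=\frac1V\int_0^Tu\,dt .$$
Let $\Delta_n(L)$ be its infimum over all $n$-robust maneuvers of length $L$.

### 2.2. The small-angle benchmark

In the small-angle model, the terminal conditions read $\int_0^Tv(t)p(t)e^{it}dt=0$ for all polynomials $p$ of degree at most $n$. If $|p|\le1$ on $[0,T]$, the delay is therefore at least $|\int_0^Tp(t)e^{it}dt|$.

- With $p=1$, the delay is at least $2|\sin(T/2)|$. It follows that the delay exceeds $1.4$ whenever $L/V$ is an odd multiple of $\pi$.
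- With $p$ affine, $p(0)=-1$ and $p(T)=e^{-iT}$, integration by parts shows that every robust maneuver has delay at least $2-4/T$.

By [1, Section 2], in the zone $2\pi(N-1)<L/V<2\pi N$ the non-robust optimum has $N$ stops of length $2T_1$. They are $2\pi$ apart and symmetric about $T_2=T/2$, and $\sin T_2=(-1)^{N+1}N\sin T_1$. Differentiating its Fourier transform shows that this profile is robust exactly when
$$T_2\cos T_2-(-1)^{N+1}NT_1\cos T_1=0 .$$
For $N\ge2$, $T_2$ runs from $(N-1)\pi$ to $N\pi$ across the zone, with $T_1=0$ at both ends. The left side changes sign, so a coincidence occurs in every such zone.

### 2.3. Phase and energy

During cruise, system (1) conserves
$$e=\tfrac12q^2+\kappa(1-\cos\theta)-\tfrac12\kappa^2V^2 .$$
For $(e,\kappa)$ near $(0,1)$ the orbit is closed, with period
$$\mathcal P(e,\kappa)=\frac{4K(k)}{\sqrt\kappa},\qquad k^2=\frac{\kappa V^2}{4}+\frac{e}{2\kappa}.$$
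Here and below, $K$ and $E$ are the complete elliptic integrals. With $k=V/2$, put
$$P=4K(k),\qquad \nu=\partial_e\log\mathcal P(0,1)=\frac{E-(1-k^2)K}{4k^2(1-k^2)K},\qquad \gamma=\frac{1-\nu V^2}{2}.$$
Since $K$ has positive derivative and $E<K$, we have $0<\nu<\frac13$ and $\gamma>0$.

Let $\rho=P/\mathcal P$. Define the phase $\tau\in\mathbb R/P\mathbb Z$ of a state as $\rho$ times the cruise time needed to reach it from the half-line $\theta=0$, $q<0$. Then $(\tau,e)$ are analytic coordinates near the nominal orbit $e=0$, and they depend analytically on $\kappa$. The rest state $z_\kappa$ is $(0,0)$ for every $\kappa$. System (1) takes the form
$$\dot\tau=\rho(e,\kappa)+u\,h(\tau,e,u,\kappa),\qquad \dot e=u\,F(\tau,e,u,\kappa),\tag{2}$$
where $h$ and $F$ are analytic and affine in $u$, and
$$\rho=1-\nu e+\gamma(\kappa-1)+O\big(e^2+(\kappa-1)^2\big).$$
At $\kappa=1$, differentiating $e$ gives
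$$F=\sin\theta\,(q^2+\cos\theta+uq\cos\theta).\tag{3}$$

Write $f(\tau,u)=F(\tau,0,u,1)$. Let $X_u$ be the vector field (1) at $\kappa=1$, and let $\Phi=X_0F|_{u=V}$. The following facts are proved in the Appendix.

**Lemma 1.**

(a) *The function $f$ is odd in $\tau$. It attains its maximum $A$ at a single point $(\tau_*,V)$, where $P/2<\tau_*<3P/4$ and $\theta,q>0$.*

(b) *The maximum of $f_\tau$ is $B=V(1+2V^2)$. It is attained only at $(P/2,V)$, where $f=0$.*

(c) *On the nominal orbit, $X_0\Phi$ and $X_V\Phi$ are negative at $\tau_*$ and positive at $-\tau_*$.*

(d) *For every $n$, the finite nonnegative combinations of the vectors $(f,\partial_\tau f,\dots,\partial_\tau^nf)(\sigma,0)$, $\sigma\in\mathbb R$, fill $\mathbb R^{n+1}$.*

### 2.4. The limit problem

Let $\mu$ be a finite nonnegative measure on $[0,1]\times(\mathbb R/P\mathbb Z)\times[0,V]$, with total mass $|\mu|$. An atom at $(s,\sigma,u)$ represents a brief slowdown of depth $u$. It occurs at the fraction $s$ of the move, at a time congruent to $\sigma$. For a scaled frequency error $\eta$, define
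$$\psi(s,\eta)=\eta s-\int(s-s')_+\,f\big(\sigma+\psi(s',\eta),u\big)\,d\mu(s',\sigma,u),\tag{4}$$
$$Y(\eta)=\int f\big(\sigma+\psi(s,\eta),u\big)\,d\mu(s,\sigma,u).$$
These represent the phase deviation and the final energy error. Lemma 3 below shows that they are well defined.

Let $\mathcal E_n(\mu)\in\mathbb R^{2n+2}$ be the pair of Taylor polynomials of degree $n$ of $\psi(1,\eta)$ and $Y(\eta)$ at $\eta=0$. Set
$$\Gamma_n(\phi)=\min\big\{|\mu|:\ \mathcal E_n(\mu)=(jP-\phi,\,0)\text{ for some } j\in\mathbb Z\big\}.\tag{5}$$
Finally, let $\phi(L)\in(-P/2,P/2]$ be congruent to $L/V$ modulo $P$. A rectangular pulse leaves no sway exactly when $\phi(L)=0$.

**Theorem 1.** *Fix $0<V\le\frac12$ and $n\ge0$. The function $\Gamma_n$ is finite and continuous, and*
$$\Delta_n(L)=\frac{\Gamma_n(\phi(L))+o(1)}{\nu L}\qquad(L\to\infty).$$

The proof is given in Section 4. For $n=0$ the coefficient is
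$$\Gamma_0(\phi)=\frac{2|\phi|}{A},\qquad |\phi|\le P/2.\tag{6}$$
Indeed, $Y(0)=0$ and (4) give $\psi(1,0)=\int(s-\frac12)f\,d\mu$, so $|\phi|\le A|\mu|/2$. Equality holds for two atoms of mass $|\phi|/A$. One lies at $s=0$ and has $f=A\operatorname{sgn}\phi$. The other lies at $s=1$ and has $f=-A\operatorname{sgn}\phi$.

## 3. Robust Control

The phase sensitivity $\xi(s)=\partial_\eta\psi(s,0)$ satisfies
$$\xi(s)=s-\int(s-s')_+\,\xi(s')\,db(s'),\tag{7}$$
where the signed measure $b$ on $[0,1]$ is the first marginal of $f_\tau(\sigma+\psi(s,0),u)\,d\mu$. Thus $\xi''=-\xi b$ in the sense of distributions. We need Lyapunov's inequality for measures.

**Lemma 2.** *Let $\chi$ be continuous on $[s_1,s_2]$, zero at both ends and not identically zero. If $\chi''=-\chi b$ on $(s_1,s_2)$, then the positive part of $b$ has mass at least $4/(s_2-s_1)$ on $(s_1,s_2)$.*

*Proof.* By shrinking the interval and changing the sign of $\chi$, we may assume that $\chi>0$ inside. The Dirichlet Green function $G$ lies between $0$ and $(s_2-s_1)/4$. Evaluating $\chi(s)=\int G(s,s')\chi(s')\,db(s')$ at a maximum of $\chi$ gives the claim. ∎

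**Theorem 2.** *For $0<V\le\frac12$ and $|\phi|\le P/2$,*
$$\frac{16}{V(1+2V^2)}\ \le\ \Gamma_1(\phi)\ \le\ \frac{16}{V(1+2V^2)}+\frac{2|\phi|}{A}.$$
*Equality holds on the left exactly when $\phi=0$. Moreover, $\Delta_1(L)>\Delta_0(L)$ for all sufficiently large $L$.*

*Proof.* A feasible measure has $\xi(1)=0$ and $Y'(0)=\int\xi\,db=0$. Equation (7) then gives $\xi(0)=0$ and $\xi'(0+)=\xi'(1-)=1$. So $\xi$ is positive just after $0$ and negative just before $1$, and it has a zero $s_0\in(0,1)$. By Lemmas 1(b) and 2,
$$B|\mu|\ge\frac4{s_0}+\frac4{1-s_0}\ge16 .$$
Equality forces $f_\tau=B$, and hence $f=0$, almost everywhere with respect to $\mu$. In that case $\psi(1,0)=0$, so $\phi=0$.

For the upper bound, start from the optimal measure for (6). Add atoms of mass $8/B$ at $s=\frac14$ and $s=\frac34$, with $u=V$ and $\sigma+\psi(s,0)=P/2$. They do not alter $\psi(\cdot,0)$ or $Y(0)$, because $f=0$ there.

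Each new atom contributes mass $8$ to $b$. Hence $\xi$ has slopes $1,-1,1$ on intervals of lengths $\frac14,\frac12,\frac14$, and $\xi(1)=0$. The atoms at the endpoints have no effect, since $\xi$ vanishes there. Therefore $\int\xi\,db=0$, and the measure is feasible.

For the last claim, evaluate (3) at the turning point to get
$$A\ge V\sqrt{1-V^2/4}\,(1-V^2/2)>0.847\,V .$$
Also $P\le2\pi/\sqrt{1-V^2/4}<6.49$ and $B\le1.5V$. Hence, for every $\phi$,
$$\Gamma_0\le\frac PA<\frac{7.7}{V}<\frac{10.6}{V}<\Gamma_1,$$
and Theorem 1 completes the proof. ∎

The two added stops have a simple meaning. The first occurs as the nominal payload passes the vertical, so to leading order it leaves the nominal energy unchanged. A payload on a shorter cable is ahead in phase, gains energy from the stop, and then swings more slowly. The stop is just long enough to reverse its frequency error. The second stop restores the original energy, and the phases meet again at the end.

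## 4. Generalization to Arbitrary Order

This section proves Theorem 1. The first step compares the crane with the limit problem.

**Lemma 3.** *Equation (4) has a unique continuous solution, and it is real analytic in $\eta$. The map $\mathcal E_n$ is continuous under weak convergence of measures.*

*Proof.* Let $|\mu|\le M$. Since $re^{-\Lambda r}\le1/\Lambda$ for $r\ge0$, the right side of (4) is a contraction in the norm $\sup_se^{-\Lambda s}|\psi(s)|$ when $\Lambda=2M\max|f_\tau|$. This gives existence and uniqueness. The analytic implicit function theorem gives analyticity. Differentiating (4) and using the same contraction bounds each $\eta$-derivative in terms of $M$.

The solutions are uniformly Lipschitz on $[0,1]\times[-1,1]$. If $\mu_i\to\mu$ weakly, every uniform subsequential limit solves (4) for $\mu$. Hence $\psi_i\to\psi$ and $Y_i\to Y$ uniformly. The bounds on higher derivatives then give convergence of the Taylor coefficients. ∎

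Given a control on $[0,T]$, let $\mu_T$ be the image of the measure $\nu T u(t)\,dt$ under
$$t\mapsto(t/T,\ t\bmod P,\ u(t)).$$
Its mass is $\nu VT$ times the delay. Put $\kappa=1+\eta/(\gamma T)$, and lift $\tau$ to $\mathbb R$ with $\tau(0)=0$.

**Lemma 4.** *If $|\mu_T|\le M$, the Taylor polynomials of degree $n$ in $\eta$ of $\big(\tau(T)-T,\ \nu Te(T)\big)$ equal $\mathcal E_n(\mu_T)+O(1/T)$. The constant depends only on $M$, $n$ and $V$.*

*Proof.* By (2), $e=O(\int u\,dt)=O(1/T)$, so the trajectory stays in the coordinate neighbourhood. Set
$$\hat\psi(s)=\tau(Ts)-Ts,\qquad y(s)=\nu Te(Ts),\qquad w(s)=\nu T^2u(Ts).$$
Then $\int_0^1w\,ds\le M$, the function $y$ is bounded, and (2) becomes
$$\hat\psi'=\eta-y+R_1,\qquad y'=w\,f(Ts+\hat\psi,u)+R_2 .$$
For bounded $y$ and $\eta$, the remainders and their derivatives of any fixed order in $(\hat\psi,y,\eta)$ are $O((1+w)/T)$. The corresponding derivatives of the main terms are $O(1+w)$.

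Without the remainders, this system is exactly (4) for $\mu_T$, with $y(1)=Y$. Gronwall's inequality, applied to the system and then to its first $n$ variational equations, proves the claim. ∎

Next we show that (5) is feasible. Composition with a local diffeomorphism acts invertibly on Taylor polynomials. Lemma 1(d) therefore has the following consequence.

(∗) *If $\chi(\eta)$ is smooth and $\chi'(0)\ne0$, every polynomial of degree at most $n$ is the Taylor polynomial of a finite sum $\sum_i m_if(\sigma_i+\chi(\eta),0)$ with $m_i\ge0$.*

Work modulo $\eta^{n+1}$. With no atoms before $s=\frac14$, we have $\psi(\frac14,\eta)=\eta/4$. By (∗), choose atoms at $s=\frac14$ that contribute $2\eta+2\phi$ to $Y$. Then $\psi(\frac34,\eta)=-\eta/4-\phi$. By (∗) again, choose atoms at $s=\frac34$ that contribute $-2\eta-2\phi$.

The result is $\psi(1,\eta)=-\phi$ and $Y=0$. Call this the *echo measure*. It shows that $\Gamma_n$ is finite. By weak compactness and Lemma 3, the minimum in (5) is attained.

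To meet the terminal conditions exactly, we must be able to correct small errors at small cost.

**Lemma 5.** *For every $\mu$ there are nonnegative measures $\omega_a$, depending continuously on $a\in\mathbb R^{2n+2}$ and supported on a fixed finite subset of $\{0<s<1,\ u=0\}$, such that*
$$|\omega_a|=O(|a|),\qquad \mathcal E_n(\mu+\omega_a)=\mathcal E_n(\mu)+a+O(|a|^2)\qquad(a\to0).$$

*Proof.* Let $\xi$ and $b$ be as in (7). Choose $0<s_1<s_2<1$ with $\xi(s_i)\neq0$, so close together that $s_2-s_1$ times the total variation of $b$ is less than $4$.

Add atoms at $s_1$ and $s_2$. The solution depends smoothly on their masses, and its first variation $(\chi,\delta Y)$ satisfies
$$\chi(s)=-\int(s-s')_+f_\tau\,\chi\,d\mu-\sum_{i=1}^2(s-s_i)_+\,p_i,\qquad \delta Y=\int f_\tau\,\chi\,d\mu+p_1+p_2 .$$
Here $p_i(\eta)$ is the contribution of the new atoms at $s_i$. By (∗), its Taylor polynomial can be chosen freely.

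On Taylor coefficients, the linear map $(p_1,p_2)\mapsto(\chi(1),\delta Y)$ is block triangular. Each diagonal block is the $2\times2$ map obtained at $\eta=0$. Suppose that this block sends $(p_1,p_2)$ to zero. Uniqueness forward from $0$ gives $\chi=0$ on $[0,s_1]$. Since $\chi(1)=\delta Y=0$, uniqueness backward from $1$ gives $\chi=0$ on $[s_2,1]$. Lemma 2 gives $\chi=0$ in between, so $p_1=p_2=0$.

The map is therefore invertible. Choose atomic measures $\omega_j^\pm$ whose first variations are plus and minus the $j$th basis vector, and put $\omega_a=\sum_j|a_j|\,\omega_j^{\operatorname{sgn}a_j}$. ∎

*Proof of Theorem 1.* Let $L\to\infty$ along a sequence on which $L/V\to\phi$ modulo $P$. We show that $\nu L\Delta_n(L)\to\Gamma_n(\phi)$.

*Upper bound.* Let $\mu$ be feasible in (5), with $\mathcal E_n(\mu)=(jP-\phi,0)$. Take $\varepsilon$ so small that the remainder in Lemma 5 is at most $\varepsilon/4$ for $|a|\le\varepsilon$.

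Approximate $\mu$ by a finitely supported measure of the same mass. Move its atoms and those of $\omega_a$ slightly, so that all of them have $u_i>0$ and distinct $s_i\in(0,1)$. By Lemma 3 and compactness, this can be done while changing $\mathcal E_n(\mu+\omega_a)$ by at most $\varepsilon/4$, uniformly for $|a|\le\varepsilon$. We obtain fixed atoms $(s_i,\sigma_i,u_i)$ whose masses $m_i(a)$ are continuous in $a$.

For each atom, set $u=u_i$ on an interval of length $m_i(a)V/(\nu Lu_i)$. Start this interval at the first time after $s_iL/V$ that is congruent to $\sigma_i$. Put $u=0$ elsewhere and take
$$T=\frac LV+\frac1{\nu L}\sum_im_i(a).$$
The displacement is exactly $L$. As $L\to\infty$, the measure $\mu_T$ converges weakly to the atomic measure, uniformly in $a$.

Choose integers $N$ with $L/V-NP\to\phi-jP$. Let $\Psi(a)$ be the pair of Taylor polynomials of $(\tau(T)-NP,\ \nu Te(T))$. It is continuous in $a$. By Lemmas 3 and 4, $|\Psi(a)-a|\le\varepsilon$ on the ball $|a|\le\varepsilon$ when $L$ is large.

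Brouwer's theorem, applied to $a\mapsto a-\Psi(a)$, gives a zero of $\Psi$. This is an $n$-robust maneuver, so
$$\limsup\nu L\Delta_n(L)\le|\mu|+O(\varepsilon).$$
Now take $\mu$ optimal and let $\varepsilon\to0$.

*Lower bound.* Take $n$-robust maneuvers with delay at most $\Delta_n(L)+L^{-2}$. By the upper bound, their delays tend to zero and $|\mu_T|=\nu L\Delta_n(L)+o(1)$ is bounded. By Lemmas 3 and 4, every weak limit point of $\mu_T$ is feasible in (5). Hence $\liminf\nu L\Delta_n(L)\ge\Gamma_n(\phi)$.

*Uniformity.* Given $\phi_i\to\phi$, choose $L_i\ge i$ with $L_i/V\equiv\phi_i$ and $|\nu L_i\Delta_n(L_i)-\Gamma_n(\phi_i)|<1/i$. The limit just proved shows that $\Gamma_n(\phi_i)\to\Gamma_n(\phi)$. So $\Gamma_n$ is continuous, and compactness of the circle gives the stated formula. ∎

**Remark 1.** The order $1/L$ does not require abrupt stops. The echo measure and $\omega_a$ are supported in $\{u=0\}$. In the upper bound, their atoms can be realized by disjoint smooth bumps of width $L^{-1/4}$ with the same integrals, and the proof is otherwise unchanged. This gives $n$-robust maneuvers with delay $O(1/L)$ and $\dot v=O(L^{-1/2})$ on $(0,T)$. The only jumps occur with the payload vertical. For large $L$, the nominal tension per unit mass, $\cos\theta+\dot\theta^2-\dot v\sin\theta$, stays positive, so a flexible cable would remain taut.

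**Remark 2.** The coefficient is not uniform in the order, since $\Gamma_n(\phi)\to\infty$ as $n\to\infty$. Otherwise a weak limit of minimizers would be feasible for every $n$. Its analytic function $\psi(1,\cdot)$ would be constant, contradicting $|\psi(1,\eta)-\eta|\le A|\mu|$.

## 5. Switching Profile

System (1) is quadratic in the control, so neither existence of an optimum nor the bang-off-bang property is automatic. Both hold for long non-robust moves.

**Theorem 3.** *Fix $0<V\le\frac12$ and let $n=0$. For all sufficiently large $L$, a time-optimal control exists. If $\phi(L)=0$, it is the rectangular pulse. Otherwise every time-optimal control is bang-off-bang with exactly two stops. Each stop lasts*
$$\frac{|\phi(L)|}{\nu AL}\,(1+o(1)).$$
*The stops occur at times $t_*+o(1)$ and $T-t_*+o(1)$, where $t_*$ is $\tau_*$ or $P-\tau_*$.*

*Proof.* The case $\phi(L)=0$ is immediate. For the other case, we argue along an arbitrary sequence $L\to\infty$ with $\phi(L)\ne0$. The constants $c_i$ and $\delta$ below are positive and independent of $L$.

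Admit relaxed controls, that is, probability measures $\pi_t$ on $[0,V]$ over which the dynamics are averaged. Let $\bar u(t)$ be the mean of $\pi_t$. The velocity sets are then compact and convex, with linear growth in the state, so Filippov's theorem [12] gives a time-optimal relaxed control. Take any such control. By Theorem 1,
$$0<U:=\int_0^T\bar u\,dt=O(1/T).$$
Consequently $e=O(U)$, and $\tau-t$ varies by $o(1)$ on time intervals of bounded length.

*Step 1: the costates.* Pontryagin's principle [12] gives costates $\alpha(t)$ and $\beta(t)$ for $\tau$ and $e$, and a constant costate $\lambda$ for the trolley position. They are not all zero. The Hamiltonian is
$$\alpha\rho+\lambda V+uS(t,u),\qquad S=\alpha h+\beta F-\lambda .$$
The measure $\pi_t$ is supported on its maximizers, and its maximum is constant in time.

If $(\alpha,\beta)$ vanished, we would have $u\equiv0$ or $u\equiv V$, and both are impossible. So we may normalize $\max_t|(\alpha,\beta)|=1$. The adjoint equations give
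$$\dot\alpha=O(\bar u),\qquad\dot\beta=-\alpha\rho_e+O(\bar u).$$
Thus $\alpha=\alpha(0)+O(U)$, and
$$\beta(T)-\beta(0)=\alpha(0)\,\nu T(1+o(1))+O(UT).$$
It follows that $\alpha=O(1/T)$. Therefore $\max|\beta|\to1$, the function $\beta$ varies by $o(1)$ on bounded intervals, and
$$S(t,u)=\beta f(\tau,u)-\lambda+o(1).$$

*Step 2: only $u=0$ and $u=V$ occur.* Suppose that $\lambda\le A-c_1$ along a subsequence. In a period where $|\beta|=1-o(1)$, we then have $S(t,V)\ge c_1/2$ on an interval of fixed length. Every maximizer satisfies $uS(t,u)\ge VS(t,V)$, and $S(t,u)\le S(t,V)+O(1)$. So the maximizers are bounded away from zero on that interval. This contradicts $U\to0$. Hence $\lambda\ge A-o(1)$.

By Lemma 1(a), the inequality $S(t,u)\ge0$ is now possible only when
$$(\beta,\tau)=\pm(1,\tau_*)+o(1).\tag{8}$$
At such times $\partial_uS=\beta q\sin\theta\cos\theta+o(1)>0$. Then $uS$ is strictly convex in $u$, so its maximizers lie in $\{0,V\}$. At all other times the only maximizer is $u=0$.

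Put $\Sigma(t)=S(t,V)$. The trolley stops where $\Sigma>0$ and cruises where $\Sigma<0$.

*Step 3: the switches are isolated.* The vector field $X$ in use is a convex combination of $X_0$ and $X_V$. With $F$ evaluated at $u=V$, a direct calculation gives
$$Z:=[X_0,X_V]=V(F_\theta\,\partial_q-F_q\,\partial_\theta).$$
Writing $\zeta=\alpha\,d\tau+\beta\,de$, we have
$$V\dot\Sigma=\langle\zeta,Z\rangle,\qquad V\ddot\Sigma=\langle\zeta,[X,Z]\rangle .$$
Now $Ze=V\Phi$, $X_0e=0$, $X_Ve=VF$ and $ZF=0$. Hence $[X,Z]e=V\,X\Phi$, and
$$\ddot\Sigma=\beta\,X\Phi+O(1/T).$$

By (8) and Lemma 1(c), $\ddot\Sigma\le-c_2$ within time $\delta$ of any instant at which $\Sigma\ge0$. The zeros of $\Sigma$ are therefore isolated, and the relaxed optimum is an ordinary bang-off-bang control. This proves existence. It also shows that every ordinary optimum is a relaxed optimum, so the argument applies to all of them.

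Concavity shows that distinct stops are at least $\delta$ apart. No stop touches $0$ or $T$, because $\tau\equiv0$ there. Each lasts at most $U/V$, so Rolle's theorem gives $\dot\Sigma=O(U)$ at its ends.

Assign to each stop its sign in (8). A stop of sign $\pm$ and length $d$ changes $e$ by $\pm AVd(1+o(1))$. Since $e(0)=e(T)=0$, both signs occur.

*Step 4: there is one stop of each sign.* Because the maximized Hamiltonian is constant, $\alpha\rho$ has the same value $H$ on all cruise arcs. On these arcs $\dot\beta=\nu H(1+o(1))$. The stops change $\beta$ by only $O(U)$ in total. Since $\beta$ comes close to both $1$ and $-1$, we get $|H|\ge c_3/T$.

Consider a stop whose sign is opposite to that of $H$, beginning at $t_2$. Continue the state and costate backward from $t_2$ with $u=0$, and let $\tilde\Sigma$ be the resulting switching function. Let $t'$ be exactly one cruise period before $t_2$. The state and $\alpha$ are the same at $t'$ as at $t_2$, and only $\beta$ has changed. Since $\Sigma(t_2)=0$,
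$$\tilde\Sigma(t')=\nu|H|PA(1+o(1))\ge c_4/T.\tag{9}$$

Suppose that $t'\ge0$. By (9), the true control cannot cruise throughout $[t',t_2]$. So the preceding stop ends at some $t_1\in(t',t_2-\delta]$. It has the same sign, because $\beta$ varies slowly, and (8) then forces $t_1-t'=o(1)$.

We have $\tilde\Sigma=\Sigma$ on $[t_1,t_2]$. Thus $\tilde\Sigma$ vanishes at $t_1$, with derivative $O(U)$ there. By the calculation of Step 3, it is concave on $[t',t_1]$. Hence
$$\tilde\Sigma(t')\le O(U)\,(t_1-t')=o(1/T),$$
which contradicts (9).

The stop therefore lies in the first period. By (8) and the separation of stops, it is the only one of its sign. The same argument run forward shows that there is only one stop of the other sign, and that it lies in the last period. Their times follow from (8).

*Step 5: the lengths.* Since $e(T)=0$, each stop lasts $\frac12\Delta_0(L)(1+o(1))$. If $\phi(L)$ stays away from zero, Theorem 1 and (6) give the stated length.

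If $\phi(L)\to0$, the same results give $UT\to0$. Let $e_1$ be the energy between the stops, so that $|e_1|=\frac12AU(1+o(1))$. Integrating (2) gives
$$\tau(T)=L/V-\nu e_1T(1+o(1))\in P\mathbb Z .$$
Since $e_1T\to0$, this forces $\nu e_1T(1+o(1))=\phi(L)$. The stated length follows again. ∎

## 6. Range of Validity

For small $V$, we have $\nu=\frac18+O(V^2)$ and $A=V+O(V^3)$. In physical units, and up to factors $1+O(V^2)$, the leading terms of the delay are as follows.

| Design | Small-angle model | Exact pendulum, $x_f\to\infty$ |
|---|---|---|
| Non-robust | above $1.4\sqrt{\ell/g}$ in the middle of each zone | $16\lvert\phi\rvert\,\ell^2/(V_mx_f)$ |
| Robust, at pulse displacements | at least $(2-o(1))\sqrt{\ell/g}$ | $128\,\ell^2/(V_mx_f)$ |

Comparing the columns suggests that the non-robust designs separate when $L$ is of order $16/V$, and the robust designs when it is of order $64/V$. These scales are heuristic, since the theorems give no explicit threshold.

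For the apparatus of [1], $V\approx0.1$ and the first scale is about 80 m. The results therefore do not conflict with the experiments reported there. For $V=\frac12$, the first scale is a few tens of cable lengths.

Damping is excluded throughout. Both mechanisms rely on the swing persisting during the cruise, and no claim is made for damped or multi-mode systems.

## 7. Conclusions

For an undamped pendulum with a fixed speed limit $V_m\le\frac12\sqrt{g\ell}$, sway cancellation with any fixed order of robustness costs a delay of only $O(1/x_f)$. On sufficiently long moves, the non-robust optimum stops at most twice and never coincides with a robust design. These statements hold however small the speed limit is, so the small-angle limit and the long-move limit cannot be interchanged.

The coefficient of the delay is explicit for $n=0$, and for $n=1$ at the pulse displacements. In the other cases it is characterized by (5), but a closed form has not been obtained.

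## Appendix

*Proof of Lemma 1.* With $k=V/2$, the nominal orbit is
$$\sin(\theta/2)=-k\operatorname{sn}\tau,\qquad q=-V\operatorname{cn}\tau .$$
So $\theta$ is odd in $\tau$, $q$ is even, and $f$ is odd. Write $c=\cos\theta$. On this orbit $|q|\le V$ and $c\ge1-V^2/2\ge\frac78$. In particular, $4c^2-3$ and $2c^2-1$ lie in $(0,1]$.

*Part (b).* Applying $X_0=q\,\partial_\theta-\sin\theta\,\partial_q$ to (3) gives
$$X_0F=cq^3+(4c^2-3)q+u\big[(2c^2-1)q^2-c\sin^2\theta\big].$$
On the orbit this equals $f_\tau$. It is at most $V^3+V+V^3$, with equality only for $q=u=V$. There $\theta=0$ and $\tau=P/2$.

*Part (c).* On the quarter of the orbit where $\theta>0$ and $q\ge0$,
$$\Phi_q=3cq^2+4c^2-3+2Vq(2c^2-1)>0,$$
$$\Phi_\theta=-\sin\theta\,\big[q^3+8cq+V(4cq^2+3c^2-1)\big]<0 .$$
On the same quarter, every field $X_u$ has
$$\dot\theta=q+uc\ge0,\qquad \dot q=-\sin\theta\,[1-u(q+uc)]<0,$$
because $u(q+uc)\le2V^2<1$. Hence $X_u\Phi<0$ there. The function $X_u\Phi$ is odd in $\theta$, so (c) follows once $\tau_*$ is located in this quarter.

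*Part (a).* Since $X_0\Phi<0$ on that quarter, $f(\cdot,V)$ is strictly concave on $[P/2,3P/4]$. Its derivative is $B>0$ at the left end and $-Vc\sin^2\theta<0$ at the right end. So it has a unique maximizer $\tau_*$ on this interval, and $\tau_*$ is interior.

On the whole orbit $q^2+c+uqc>0$, so a global maximum of $f$ must have $\theta>0$. At such points, formula (3) gives $F(\theta,q,u)\le F(\theta,|q|,V)$, with equality only if $uq=V|q|$. Thus $(\tau_*,V)$ is the only global maximizer.

*Part (d).* Suppose that the cone is not all of $\mathbb R^{n+1}$. Then it lies in a closed half-space, so $Df(\cdot,0)\ge0$ for some nonzero differential operator $D$ with constant coefficients.

By (3), $f(\cdot,0)=-\frac{d}{d\tau}(qc)$. Hence $Df(\cdot,0)$ has mean zero over a period and must vanish identically. It follows that $f(\cdot,0)$, and therefore $qc$, extends to an entire function. But
$$qc=-V\operatorname{cn}\tau\,(1-2k^2\operatorname{sn}^2\tau)$$
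has triple poles, which is a contradiction. ∎
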